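# The Exact Price of Mixing Adaptive Learners with Unknown Asymptotic Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vural, Ergüt and Kozat make their Kalman-based LSTM trainer tuning-free by mixing several instances of it. They argue that the mixture inherits the asymptotic error bound of a well-tuned instance. We show that no mixing rule has this property for arbitrary instances, and we determine exactly what can be inherited. For targets in $[-1,1]^n$ and error levels below one, we characterize all continuous nondecreasing functions of the best instance's limit superior error that a mixer can guarantee. When the unknown level lies in a range of ratio $R$, we give the optimal factor explicitly for every $n$ and $R$. It equals $2R/(R+1)$ for scalar targets, and in general it is
$$2-\frac2R\sqrt{(2-1/n)(1-1/n)^{n-1}}+O(R^{-2}).$$
The lower bounds hold for randomized mixers and need only $n+1$ constant instances. We also show that exponential weighting can lose an unbounded factor, and we repair it at almost no cost in regret.

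## I. Introduction

### A. Preliminaries

Many adaptive algorithms come with an eventual guarantee: after a transient of unknown length, every error is essentially below some level. The level typically depends on a disturbance bound that the user must supply. An example is the independent extended Kalman filter with a dead zone, proposed for LSTM training in [1]. Given a bound $\bar\zeta$ on its residual terms, and bounded covariances, its squared error is stated to converge to $[0,4\bar\zeta^2]$ [1, Theorem 1].

Since $\bar\zeta$ is unknown, [1, Algorithm 2] runs instances on a dyadic grid of values and averages their predictions with exponential weights. The resulting interval is stated to be $[0,16\bar\zeta_{\rm best}^2]$, where $\bar\zeta_{\rm best}$ is the smallest valid bound [1, Theorem 3]. In that argument, the whole loss from 4 to 16 comes from the grid, so a finer grid would make adaptation almost free.

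In this paper, we ask how far this can be pushed with any mixing rule. We find that mixing has a cost that no grid removes, and we compute it exactly.

### B. Prior Art and Comparison

Prediction with expert advice controls cumulative loss [2], [3]. This includes work on aggregating Kalman recursions [4] and on the attainable trade-offs between regrets [5]. A regret bound permits infinitely many large errors, provided that they are offset by gains in other rounds. It therefore does not control the limit superior. The subsequent stability analysis of decoupled Kalman training in [6] concerns a single filter.

The closest method is Lepski's principle [7], in the form that intersects confidence intervals [8]. It outputs a point common to the balls around several estimators, which loses at most a factor 2 by the triangle inequality. Our upper bounds start from this idea, and we do not claim the factor 2 as new. We determine how much is gained by choosing the output optimally, and we prove that no online rule gains more.

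Geometrically, the problem concerns enclosing balls of nested sets, which also occur in streaming algorithms [9]. Recently, [10, Theorem 2.2] gave a sharp bound for enclosing such a chain of balls in a single ball. Our requirement is different: one center must serve each set at that set's own scale, in a fixed dimension. The centers of our extremal spheres lie on the classical Wiener spiral [11]. We are not aware of earlier versions of Theorems 2 and 3.

### C. Contributions

1. For error levels below one, we characterize all attainable continuous nondecreasing guarantees in every output dimension (Theorem 2).
2. As our main result, we compute the optimal factor for every dimension and every range of such levels (Theorem 3).
3. We give a counterexample to the mixing step of [1], using its own algorithm on a one-node network (Theorem 1).
4. We show that a deterministic mixer with sublinear regret must lose a factor 2, even at a known level. A modification of exponential weighting matches this factor at prescribed levels, with constant regret (Theorem 4).

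### D. Organization of the Paper

Section II defines the problem, and Section III examines exponential weighting. Section IV contains the main results. Section V adds a regret requirement, and Section VI concludes. The proofs are in the appendices.

## II. Model and Problem Description

Norms are Euclidean, $\mathbb B(c,a)$ is the closed ball with center $c$ and radius $a$, and $x_+=\max\{x,0\}$. The output dimension is $n$, which is written $n_d$ in [1].

There are $N$ learning algorithms, called *instances*. In round $t$, a *mixer* sees their predictions $\hat d_{j,t}\in[-1,1]^n$, outputs $\hat d_t\in\mathbb R^n$, and then sees the target $d_t\in[-1,1]^n$. The targets and the instance predictions are arbitrary sequences. With $e_t=d_t-\hat d_t$ and $e_{j,t}=d_t-\hat d_{j,t}$, define
$$\rho=\min_{j}\ \limsup_{t\to\infty}\|e_{j,t}\|,\qquad \rho_A=\limsup_{t\to\infty}\|e_t\|.$$
Thus $[0,\rho^2]$ is the asymptotic loss interval of the best instance, and $[0,\rho_A^2]$ is that of the mixer.

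Fix $\beta\in(0,1]$. A *profile* is a continuous nondecreasing function $\varphi:[0,\beta]\to[0,\infty)$. It is *attainable in dimension $n$* if, for every $N$, some mixer guarantees
$$\rho_A\le\varphi(\rho)\quad\text{on every sequence with }\rho<\beta. \tag{1}$$
A randomized mixer must satisfy (1) almost surely on every fixed sequence. We do not restrict computation or memory.

For $0<\alpha<\beta$ and $R=\beta/\alpha$, we are especially interested in
$$\varphi(a)=C\max\{a,\alpha\}. \tag{2}$$
This profile promises a factor $C$ at every level between $\alpha$ and $\beta$. The floor $\alpha$ plays the role of the smallest grid value in [1]. The restriction $\beta\le1$ serves only to make our lower-bound examples fit in the cube.

## III. Mixing with Exponential Weights

The proof of [1, Theorem 3] establishes the valid bound
$$\sum_{t\le T}\big(\|e_t\|^2-\|e_{j,t}\|^2\big)\le 8n\ln N .$$
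It then infers that the series converges. However, the terms can have either sign, so an upper bound on the partial sums is not enough. The following example shows that the inference fails for the algorithm's own instances.

**Theorem 1.** *Run [1, Algorithm 2] with $N\ge6$ instances on the network $\hat d=\tanh(\theta x)$, starting from $\theta=0$. Let $a=2^{3-N}$. There are inputs in $(0,1]$ and targets in $\{0,a\}$ such that:*

1. *The instance with $\bar\zeta=a$ satisfies its residual bound relative to $\theta=0$, and its error is at most $a$ in every round.*
2. *The mixture has $\rho_A^2\ge1$, whereas $16a^2\le1/4$.*

*Proof.* See Appendix C.

The example uses a single node rather than a full LSTM. This suffices to refute the mixing argument, which does not use the architecture. We next turn to arbitrary mixers.

## IV. Optimal Asymptotic Guarantees

### A. The Attainable Profiles

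Call a finite list $(y_0,a_0),\dots,(y_L,a_L)$ with $y_l\in\mathbb R^n$ *admissible* if $0\le a_0\le\dots\le a_L\le\beta$ and, for each $l$, the points $y_0,\dots,y_l$ lie in some ball of radius $a_l$. The following lemma removes time from the problem.

**Lemma 1.** *A profile $\varphi$ is attainable in dimension $n$ if and only if*
$$\bigcap_{l=0}^L\mathbb B\big(y_l,\varphi(a_l)\big)\ne\emptyset \tag{3}$$
*for every admissible list. If this holds, a deterministic mixer attains $\varphi$. Otherwise, every mixer fails with $n+1$ instances that make constant predictions.*

*Proof.* See Appendix A.

We now identify the hardest lists. Given radii $0=a_0\le a_1\le\dots\le a_n$, put
$$\delta_l=\sqrt{a_l^2-a_{l-1}^2},\qquad c_l=(\delta_1,\dots,\delta_l,0,\dots,0).$$
Identify $\mathbb R^l$ with the first $l$ coordinates of $\mathbb R^n$, and let
$$\Sigma_0=\{0\},\qquad \Sigma_l=\{y\in\mathbb R^l:\|y-c_l\|=a_l\}.$$
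By Pythagoras, $\Sigma_0\subset\Sigma_1\subset\dots\subset\Sigma_n$. Write a candidate prediction as $p=c_n-h$, and put $D_l=\|(h_1,\dots,h_l)\|$, with $D_0=0$. The largest squared distance from $p$ to a point of $\Sigma_l$ is
$$F_l(h)=(a_l+D_l)^2+\sum_{i>l}(\delta_i-h_i)^2. \tag{4}$$

**Theorem 2.** *A profile $\varphi$ is attainable in dimension $n$ if and only if, for all $0=a_0\le a_1\le\dots\le a_n\le\beta$, some $h\in\mathbb R^n$ satisfies*
$$F_l(h)\le\varphi(a_l)^2,\qquad l=0,\dots,n. \tag{5}$$

*Proof.* See Appendix A.

As a first consequence, we can say what it costs to lose nothing at one chosen level.

**Corollary 1.** *For $n=1$, a profile is attainable if and only if $\varphi(0)+\varphi(a)\ge2a$ for all $a\in[0,\beta]$.*

*For every $n$ and $s\in[0,\beta]$, there is a least attainable profile with $\varphi(s)\le s$. It equals $s$ on $[0,s]$, and for $a>s$ it equals*
$$2a-s\quad\text{if }n=1,\qquad\qquad a+\sqrt{a^2-s^2}\quad\text{if }n\ge2.$$

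*Proof.* See Appendix A.

In particular, $\varphi(a)=a$ is never attainable.

### B. The Optimal Factor

**Theorem 3.** *Let $0<\alpha<\beta\le1$ and $R=\beta/\alpha$. The profile (2) is attainable in dimension $n$ if and only if $C\ge C_n(R)$, where*
$$C_1(R)=\frac{2R}{R+1}$$
*and, for $n\ge2$,*
$$C_n(R)=\frac{2}{1+\sqrt{1-\dfrac{n\tau^2}{n-1+\tau}}}. \tag{6}$$
*Here $\tau$ is the unique solution in $(0,1)$ of*
$$(1-\tau)\Big(1+\frac{\tau}{n-1}\Big)^{n-1}=\frac1{R^2}. \tag{7}$$

*Proof.* See Appendix B.

**Remark 1.** The radicand in (6) equals $(1-\tau)(n-1+n\tau)/(n-1+\tau)$. By (7), $1-\tau\le R^{-2}$, and substitution gives the expansion in the abstract. For fixed $R$,
$$\lim_{n\to\infty}C_n(R)=\frac{2}{1+\sqrt{1-\tau^2}},\qquad\text{where }(1-\tau)e^{\tau}=R^{-2}.$$
The loss interval grows by the factor $C_n(R)^2$, which takes the following values.

| | $R=2$ | $R=10$ | $R=100$ |
|---|---|---|---|
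| $n=1$ | 1.778 | 3.306 | 3.921 |
| $n=2$ | 1.921 | 3.387 | 3.932 |
| $n\to\infty$ | 1.930 | 3.392 | 3.932 |

**Remark 2.** The lower bounds also apply to every online training algorithm, when it is compared with the best limit superior error of a fixed LSTM. In the model of [1], take a constant nonzero input and set the recurrent and gate weights to zero. Choose the remaining hidden weights so that the block input is a constant $z\ne0$. The cell state then converges to $z$, and the hidden output converges to $\frac12\tanh z$. Suitable output weights make the prediction converge to any given point of $(-1,1)^n$. The constant instances in Lemma 1 lie in this open cube, so the best LSTM is asymptotically at least as good as they are.

**Remark 3.** The lower bounds use the unknown length of the transient. They do not address a comparator whose error bound holds from the first round, or a guarantee that exploits the internal structure of particular instances.

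## V. Mixing Under a Regret Requirement

The mixer in Lemma 1 is not designed to be efficient or to have small regret. Here we modify exponential weighting so that it keeps its regret bound and also gives an asymptotic guarantee. Each instance is assigned a level $a_j\ge0$, which it may or may not meet. An instance can be listed several times with different levels.

**Algorithm G.** Set $\eta=1/(8n)$, $\kappa=1/(4\sqrt n)$, and $w_j=v_j=1$ for all $j$. In round $t$:

1. Receive the predictions, and define $g_j(p)=(\|p-\hat d_{j,t}\|-a_j)_+$.
2. Output $\displaystyle \hat d_t=\arg\min_{p}\sum_j\big(\eta\, w_j\|p-\hat d_{j,t}\|^2+\kappa\, v_j\,g_j(p)\big)$.
3. Receive $d_t$, and update
$$w_j\leftarrow w_j\,e^{\eta(\|e_t\|^2-\|e_{j,t}\|^2)},\qquad v_j\leftarrow v_j\big(1+\kappa g_j(\hat d_t)-\kappa g_j(d_t)\big).$$

Step 2 is a strongly convex problem in $n$ variables. Without the terms in $v_j$, it is the weighted average used in [1]. The update of $v_j$ has the form of the Prod rule [12].

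**Theorem 4.**

1. *Let $N\ge2$, and consider a deterministic mixer whose squared-loss regret is at most $o(T)$ on every sequence. For each $a\in(0,1]$, there is a sequence on which one instance has error $a$ in every round and $\rho_A\ge2a$.*
2. *For every $j$ and $T$, Algorithm G satisfies*
$$\sum_{t\le T}\big(\|e_t\|^2-\|e_{j,t}\|^2\big)\le8n\ln(2N),$$
$$\sum_{t\le T}(\|e_t\|-2a_j)_+\le4\sum_{t\le T}(\|e_{j,t}\|-a_j)_++8\sqrt n\,\ln(2N).$$
*In particular, $\rho_A\le2a_j$ whenever $\limsup_t\|e_{j,t}\|<a_j$.*

*Proof.* See Appendix C.

**Remark 4.** Take a grid of ratio $1+\epsilon$, and let $a_j=2(1+\epsilon)\bar\zeta_j$. Assume that some instance with $\bar\zeta_j\le(1+\epsilon)\bar\zeta_{\rm best}$ satisfies the conclusion of [1, Theorem 1]. Then Algorithm G has the loss interval $[0,16(1+\epsilon)^4\bar\zeta_{\rm best}^2]$. Conversely, apply part 1 with $a=2\bar\zeta\le1$. It shows that no deterministic mixer with sublinear regret can derive a constant below 16 from that conclusion alone. The constant of [1] is thus recovered in the limit of a fine grid, but it comes from the mixing.

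## VI. Conclusion

We have determined which asymptotic error guarantees survive the mixing of arbitrary bounded predictors, for error levels below one. The worst case is a chain of nested spheres, one in each dimension, and optimizing their radii gives the exact factor $C_n(R)$. It remains open to attain $C_n(R)$ efficiently in high dimension, and to find the optimal factors for other norms.

## Appendix A

We use Helly's theorem: a finite family of convex sets in $\mathbb R^n$ has a common point if every subfamily of at most $n+1$ members does. A sublist of an admissible list is admissible. Hence it suffices to check (3) for $L\le n$.

**Proof of Lemma 1.** *Necessity.* Suppose that (3) fails for a list with $L\le n$. By continuity and coercivity, there is $\gamma\in(0,1)$ such that
$$\max_l\big(\|p-y_l\|-\varphi(a_l)\big)\ge2\gamma\quad\text{for all }p.$$
Let $z_l$ be the center of a ball of radius $a_l$ containing $y_0,\dots,y_l$. By projection, we may take $z_l$ in the convex hull of these points. Translate so that $z_L=0$. All points and centers then lie in the unit ball. Multiply them by $1-\gamma$, which moves each by at most $\gamma$. They now lie in the open cube, and
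$$\max_l\big(\|p-y_l\|-\varphi(a_l)\big)\ge\gamma\ \text{ for all }p,\qquad \|y_i-z_l\|\le(1-\gamma)a_l\ \text{ for }i\le l.$$

Let instance $l$ always predict $z_l$, and duplicate instances if $L<n$. We build a fixed target sequence by induction. The earlier targets determine the distribution of $\hat d_t$. Choose $l_t$ such that the event
$$\|\hat d_t-y_{l_t}\|\ge\varphi(a_{l_t})+\gamma \tag{8}$$
has probability at least $1/(L+1)$, and set $d_t=y_{l_t}$.

Let $l^*$ be the largest index chosen infinitely often. Eventually, all targets lie in $\{y_0,\dots,y_{l^*}\}$, so $\rho\le(1-\gamma)a_{l^*}<\beta$. By the reverse Fatou lemma, with probability at least $1/(L+1)$, the event (8) occurs in infinitely many rounds with $l_t=l^*$. In that case $\rho_A\ge\varphi(a_{l^*})+\gamma>\varphi(\rho)$.

*Sufficiency.* For each starting time $s\le t$, let
$$M_{j,t}(s)=\max_{s\le t'<t}\|e_{j,t'}\|,$$
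where an empty maximum is zero. Let $j$ minimize this quantity, and define
$$a_t(s)=M_{j,t}(s)+\frac1s,\qquad \mathbb B_t(s)=\mathbb B\big(\hat d_{j,t},a_t(s)\big),\qquad S_t(s)=\bigcap_{s'\le s}\mathbb B_t(s').$$
The mixer outputs a point satisfying
$$\|\hat d_t-y\|\le\varphi(a_t(s))\quad\text{whenever }y\in S_t(s)\text{ and }a_t(s)\le\beta. \tag{9}$$

To see that such a point exists, take finitely many of the pairs $(y,a_t(s))$ in (9) and order them by decreasing $s$. The radius $a_t(s)$ decreases with $s$, and $S_t(s)\subset\mathbb B_t(s')$ for $s'\le s$. The pairs therefore form an admissible list. Now (3) and compactness give a point satisfying all the constraints.

Fix $s$. Whenever $d_t\notin\mathbb B_t(s)$, one of the $N$ running maxima $M_{j,t}(s)$ increases by more than $1/s$. These maxima are at most $2\sqrt n$, so this happens finitely often. Hence, for each fixed $s$, we have $d_t\in S_t(s)$ for all large $t$.

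Finally, let $0<\epsilon<\beta-\rho$. For a sufficiently large $s$, we have $a_t(s)\le\rho+\epsilon$ for all $t\ge s$. By (9), $\rho_A\le\varphi(\rho+\epsilon)$. Letting $\epsilon\to0$ proves (1). ∎

For positive weights $\lambda_l$ summing to one, the *variance* of $y_0,\dots,y_L$ is $\min_p\sum_l\lambda_l\|y_l-p\|^2$. The minimum is attained at the weighted mean.

**Lemma 2.** *Take an admissible list with $L\le n$, together with such weights. There are radii $0=a'_0\le\dots\le a'_L$ with $a'_l\le a_l$, and points $y'_l$ on the corresponding spheres $\Sigma_l$, that have the same variance as the $y_l$.*

**Proof.** Let $m_l$ and $\sigma_l^2$ be the mean and variance of $y_0,\dots,y_l$ under the renormalized weights. With $\pi=\lambda_l/(\lambda_0+\dots+\lambda_l)$,
$$\sigma_l^2=(1-\pi)\sigma_{l-1}^2+\pi(1-\pi)\|y_l-m_{l-1}\|^2. \tag{10}$$
Let $\mathbb B(z,a_l)$ contain $y_0,\dots,y_l$. Averaging $\|y_i-z\|^2\le a_l^2$ over $i<l$ gives $\|m_{l-1}-z\|^2+\sigma_{l-1}^2\le a_l^2$. Hence
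$$\|y_l-m_{l-1}\|\le a_l+\sqrt{a_l^2-\sigma_{l-1}^2}. \tag{11}$$

We proceed by induction, starting from $y'_0=0$. Suppose that $y'_0,\dots,y'_{l-1}$ have variance $\sigma_{l-1}^2$ and mean $m'$. Set $a'_l=a_l$. All the earlier points lie on the new sphere $\Sigma_l$, so $\|m'-c_l\|^2+\sigma_{l-1}^2=a_l^2$.

Let $y'_l$ be a point of $\Sigma_l$ farthest from $m'$. Since $m'\in\mathbb R^l$, its distance from $m'$ equals the right side of (11). By (10), the enlarged configuration has variance at least $\sigma_l^2$. Multiply all its points and radii by a common factor in $[0,1]$ to obtain equality. This preserves membership in the spheres and the inequalities $a'_i\le a_i$. ∎

**Proof of Theorem 2.** Suppose that $\varphi$ is attainable. Finitely many pairs $(y,a_l)$ with $y\in\Sigma_l$, ordered by $l$, form an admissible list, because the spheres are nested. By Lemma 1 and compactness, one point $p$ lies within $\varphi(a_l)$ of all of $\Sigma_l$, for every $l$. This is (5).

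Conversely, assume (5), and suppose that (3) fails for a list with $L\le n$. Let $p$ minimize $\max_l(\|p-y_l\|^2-\varphi(a_l)^2)$. The minimum is positive. By the optimality condition, $p=\sum_l\lambda_ly_l$ is a convex combination of points at which the maximum is attained. Discard the points of zero weight. The variance is then
$$V=\sum_l\lambda_l\|p-y_l\|^2>\sum_l\lambda_l\varphi(a_l)^2.$$
Apply Lemma 2, and repeat the last radius until there are $n+1$ radii. By (5), some $p'$ satisfies $\|p'-y'_l\|\le\varphi(a'_l)\le\varphi(a_l)$ for all $l$. Thus
$$V\le\sum_l\lambda_l\|p'-y'_l\|^2\le\sum_l\lambda_l\varphi(a_l)^2,$$
a contradiction. ∎

**Proof of Corollary 1.** For $n=1$, we have $\Sigma_0=\{0\}$ and $\Sigma_1=\{0,2a\}$. The triangle inequality shows that $\varphi(0)+\varphi(a)\ge2a$ is necessary. The choice $p=\min\{a,\varphi(0)\}$ shows that it is sufficient. If also $\varphi(s)\le s$, this condition forces $\varphi(0)=s$, and the scalar claim follows.

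Let $n\ge2$. Take $a_1=s$ and $a_2=\dots=a_n=a\ge s$. The constraint $F_1\le s^2$ forces $h_1=0$ and $h_i=\delta_i$ for $i\ge2$. Then $F_0=s^2$ and $F_n=(a+\sqrt{a^2-s^2})^2$, which proves the lower bound.

For attainability, take arbitrary radii. If $a_n\le s$, use $h=0$. Otherwise, let $m$ be the first index with $a_m>s$. Set $h_i=0$ for $i<m$, $h_m=\sqrt{a_m^2-s^2}\le\delta_m$, and $h_i=\delta_i$ for $i>m$. For $l\ge m$, we get $F_l=(a_l+\sqrt{a_l^2-s^2})^2$. For $l<m$,
$$F_l=a_{m-1}^2+(\delta_m-h_m)^2\le a_{m-1}^2+\delta_m^2-h_m^2=s^2.\qquad∎$$

## Appendix B

To prove Theorem 3, we choose $h$ so that all the constraints in (5) have the same slack. This leads to a scalar recursion, which we then optimize over the radii.

A *step* is a pair $0\le A\le B<1$ with $A-B+AB\ge0$. We say that it leads from $u$ to $u'$, where
$$u=A-B+AB,\qquad u'=B-A+AB.$$
Put $g=A+B-AB$. Then $0\le u\le u'<1$, and direct expansion gives
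$$\begin{aligned}
1-u&=(1-A)(1+B), & g+u&=2A, & g^2-u^2&=4AB(1-A),\\
1-u'&=(1+A)(1-B), & g+u'&=2B, & g^2-u'^2&=4AB(1-B).
\end{aligned} \tag{12}$$

The *stretch* of the step is $(1-A)/(1-B)$. From any $u\in[0,1)$, there is a step with any prescribed stretch in $[1,\infty)$. Indeed, take $B=(A-u)/(1-A)$ with $A\in[\sqrt u,(1+u)/2)$. The stretch is continuous in $A$, equals 1 at the left endpoint, and tends to infinity at the right endpoint.

For $r\in(0,1)$, let
$$X_r(u)=\tfrac12\Big(1+r+\sqrt{(1-r)^2+4ru}\Big)\ \ge1$$
be the larger root of $X^2-(1+r)X+r(1-u)=0$. Define
$$\chi_r(u)=\frac{2X_r(u)}{1+r}-\ln X_r(u),\qquad \omega_r=-\ln r-\frac{2(1-r)}{1+r}.$$

**Lemma 3.** *Both $\chi_r(u)$ and $\psi_r(u)=-\ln(1-u)-\chi_r(u)$ are strictly increasing on $[0,1)$. Every step satisfies*
$$\ln\frac{1+B}{1+A}\le\chi_r(u')-\chi_r(u)+\omega_r, \tag{13}$$
*with equality if $A=rB>0$.*

**Proof.** Write $X=X_r(u)$, and let $Y=1+r-X=r(1-u)/X$ be the other root. Then $0<Y<(1+r)/2<X$, and $X$ increases with $u$. Also, $\psi_r=\ln r-\ln Y-2X/(1+r)$. The derivatives of $\chi_r$ and $\psi_r$ with respect to $X$ are $2/(1+r)-1/X$ and $1/Y-2/(1+r)$. Both are positive.

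Next,
$$\frac{d\omega_r}{dr}=-\frac{(1-r)^2}{r(1+r)^2},$$
and $\omega_r\to0$ as $r\to1$. Hence $\omega_r\ge0$, which proves (13) when $A=B$.

Now let $A<B$. Then $A>0$, because $u\ge0$. Let $Z(r)$ be the right side of (13) minus the left side, and put $r_0=A/B$. By (12), at $r=r_0$ the roots associated with $u$ are $r_0(1+B)$ and $1-A$. Those associated with $u'$ are $1+A$ and $r_0(1-B)$. Therefore
$$X_{r_0}(u)=r_0(1+B),\qquad X_{r_0}(u')=1+A,\qquad X_{r_0}(u')-X_{r_0}(u)=1-r_0.$$
Substitution gives $Z(r_0)=0$.

Implicit differentiation of the quadratic gives $\partial_rX=(X-1+u)/(2X-1-r)$. The quadratic itself gives $(X-1+u)/X=(X-1)/r$. Hence
$$\partial_r\chi_r(u)=\frac{(1-r)X_r(u)}{r(1+r)^2}-\frac1{r(1+r)},$$
and so
$$Z'(r)=\frac{(1-r)^2}{r(1+r)^2}\left(\frac{X_r(u')-X_r(u)}{1-r}-1\right).$$
With $q=4r/(1-r)^2$, the fraction inside the parentheses equals
$$\tfrac12\big(\sqrt{1+qu'}-\sqrt{1+qu}\big).$$
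This increases with $q$, since $u/\sqrt{1+qu}$ increases with $u$. It therefore increases with $r$, and it equals 1 at $r_0$. Thus $Z$ attains its minimum at $r_0$, which proves (13). ∎

**Proof of Theorem 3.** Condition (5) is homogeneous, so we rescale to $\alpha=1$ and $\beta=R$. Let $C=C_n(R)$ and $K=C^2/4<1$. For $n\ge2$, the left side of (7) has a negative logarithmic derivative on $(0,1)$ and falls from 1 to 0. Hence $\tau$ is well defined. Put
$$u^*=\frac{C-1}{K}=1-\Big(\frac2C-1\Big)^2.$$
This equals $1-R^{-2}$ for $n=1$, and $n\tau^2/(n-1+\tau)$ for $n\ge2$.

Expanding (4) gives
$$F_l=a_n^2+\|h\|^2+2a_lD_l-2\sum_{i>l}\delta_ih_i, \tag{14}$$
and therefore
$$F_l-F_{l-1}=2\,(a_lD_l-a_{l-1}D_{l-1}+\delta_lh_l). \tag{15}$$

*1) Equalizing the constraints.* Suppose first that $1\le a_1\le\dots\le a_n\le R$. Set $u_1=1-a_1^{-2}$ and $h_1=Ka_1u_1$. For $l\ge2$, choose a step $(A_l,B_l)$ from $u_{l-1}$ with stretch $a_l^2/a_{l-1}^2$. Let $u_l$ be its endpoint, and set $h_l=K\delta_lg_l$.

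Since $a_l^2(1-B_l)=a_{l-1}^2(1-A_l)$, the identities (12) give
$$a_l^2u_l^2=a_{l-1}^2u_{l-1}^2+\delta_l^2g_l^2,\qquad a_l^2u_l-a_{l-1}^2u_{l-1}+\delta_l^2g_l=2\delta_l^2.$$
The first equation shows by induction that $D_l=Ka_lu_l$. The second, together with (15), gives $F_l-F_{l-1}=C^2\delta_l^2$ for $l\ge2$. Also, $F_1-F_0=C^2(a_1^2-1)$. Consequently, for every $l=0,\dots,n$,
$$F_l-\varphi(a_l)^2=F_n-C^2a_n^2=a_n^2\big[(1+Ku_n)^2-C^2\big]. \tag{16}$$
So (5) holds if $u_n\le u^*$. For $n=1$, this follows from $a_1\le R$.

*2) The extremal radii.* Let $n\ge2$, and put $b=\tau/(n-1)$ and $r=1/(1+b)$. Start from $a_1=1$ and $u_1=0$, and take the steps
$$B_l=(l-1)b,\qquad A_l=rB_l,\qquad l=2,\dots,n. \tag{17}$$
Step $l$ leads from $rb^2(l-1)(l-2)$ to $rb^2l(l-1)$. The steps therefore fit together and end at $rb^2n(n-1)=u^*$.

Define the radii by the stretches of these steps. With $B_1=0$, we have $1-A_l=r(1-B_{l-1})$. The product of the stretches telescopes, and (7) gives
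$$a_n^2=\frac{r^{n-1}}{1-\tau}=R^2.$$

*3) No other radii are worse.* Return to the arbitrary radii of part 1, with $n\ge2$. The quantity $a_l^2(1-u_l)$ equals 1 at $l=1$. By (12), step $l$ multiplies it by $(1+A_l)/(1+B_l)$. Summing (13), with the value of $r$ from part 2, gives
$$\psi_r(u_n)\le2\ln a_n-\chi_r(u_1)+(n-1)\omega_r\le2\ln R-\chi_r(0)+(n-1)\omega_r.$$
For the sequence (17), both inequalities are equalities. The last expression is therefore $\psi_r(u^*)$. Since $\psi_r$ is strictly increasing, $u_n\le u^*$.

*4) Radii below one.* For general radii, construct $h$ for the radii $\max\{a_l,1\}$, $l\ge1$. This vector is nonnegative, and $h_l=0$ whenever $a_l\le1$. Returning to the original radii does not increase any $a_l$, and does not decrease $\delta_l$ at any index with $h_l>0$. By (14), no $F_l$ increases. The values $\varphi(a_l)$ are unchanged, so (5) still holds. By Theorem 2, the factor $C_n(R)$ is attainable, and so is every larger factor.

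*5) The lower bound.* For $n=1$, Corollary 1 shows that an attainable factor $C'$ satisfies $C'+C'R\ge2R$.

For $n\ge2$, take the radii and the vector $h$ given by (17), and let $p=c_n-h$. By (16), all the constraints (5) are equalities. We show that $p$ is a weighted mean of farthest points of the spheres.

We have $h_1=0$. For $l\ge2$, put $x_l=D_l/a_l>0$ and $\mu_l=h_l/\delta_l=Kg_l$. Since $g_l=1-(1-A_l)(1-B_l)$,
$$0<\mu_2<\dots<\mu_n<\mu_{n+1}:=1.$$
Points of $\Sigma_l$ farthest from $p$ are
$$y_0=0,\qquad y_1=(2,0,\dots,0),\qquad y_l=c_l+x_l^{-1}(h_1,\dots,h_l,0,\dots,0)\quad(l\ge2).$$
Set $\lambda_0=\lambda_1=1/2$ and $\Lambda_1=1$. For $l\ge2$, set
$$\Lambda_l=\Lambda_{l-1}\,\frac{\mu_l^{-1}+x_l^{-1}}{\mu_{l+1}^{-1}+x_l^{-1}},\qquad\lambda_l=\Lambda_l-\Lambda_{l-1}>0.$$
Then
$$\lambda_l(1+x_l^{-1})=\Lambda_{l-1}(\mu_l^{-1}-1)-\Lambda_l(\mu_{l+1}^{-1}-1).$$
For $i\ge2$, the $i$th coordinate of $\sum_l\lambda_l(y_l-p)$ is
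$$\delta_i\Big[\mu_i\sum_{l\ge i}\lambda_l(1+x_l^{-1})-(1-\mu_i)\Lambda_{i-1}\Big],$$
which vanishes by telescoping. The first coordinate is $\lambda_1-\lambda_0=0$. Thus $p$ is the weighted mean, and every $p'\in\mathbb R^n$ satisfies
$$\sum_l\lambda_l\|p'-y_l\|^2\ge\sum_l\lambda_l\|p-y_l\|^2=C^2\sum_l\lambda_l\max\{a_l,1\}^2.$$
Hence (5) cannot hold with any factor smaller than $C$. ∎

## Appendix C

**Proof of Theorem 1.** Instance $j$ uses $\bar\zeta_j=2^{1-j}$ and updates only when its error exceeds $2\bar\zeta_j$. For $j<N$, this threshold is at least $a$. These instances therefore keep $\theta=0$, and their errors and residuals equal $d_t\in\{0,a\}$. Taking $j=N-2$ proves the first claim.

Instance $N$ updates when $|e|>a/2$. Its Jacobian is $H=x(1-\tanh^2(\theta x))$. With covariance $P$, the gain prescribed in [1] is $PH/(H^2P+3H^2P)$. The update is therefore
$$\theta\leftarrow\theta+\frac{e}{4H},$$
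whatever the process noise. A summable process noise also keeps $P$ bounded. For $k=1,2,\dots$, present the following data.

1. Use the target $a$ and a small input $x>0$. As $x\to0$, we have $e\to a$ and $H\to0^+$. Choose $x$ so that an update occurs and the new weight satisfies $\theta\ge k$.
2. Use the target $a$ and the input $x=\operatorname{artanh}(a)/\theta\in(0,1]$. Instance $N$ is exact, while every other instance has loss $a^2$. Repeat until the normalized mixing weight of instance $N$ is at least $1-1/k$.
3. Use the target $0$ and the input $1$.

In the last round of cycle $k$, the mixture has error at least $(1-1/k)\tanh k$. Hence $\rho_A\ge1$. ∎

**Proof of Theorem 4.** *Part 1.* Let $y=(a,0,\dots,0)$. One instance always predicts $0$, and the others always predict $y$. In stage $k$, use the target $y$ until a round arrives in which $\|\hat d_t-y\|\le1/k$. In that round, use the target $-y$ and end the stage.

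Every stage ends. Otherwise, the instances predicting $y$ would have finite total loss, while the mixer would lose at least $1/k^2$ in every remaining round. The first instance always has error $a$, and the mixer has error at least $2a-1/k$ at the end of stage $k$.

*Part 2.* Fix a round, and assume inductively that all weights are positive. Write $p=\hat d_t$, $y=d_t$, $f_j=\hat d_{j,t}$ and $G=\kappa\sum_jv_jg_j$. Projection onto the cube increases no term of the objective, so its unique minimizer $p$ lies in the cube. Hence $g_j(p)$ and $g_j(y)$ lie in $[0,2\sqrt n]$. The number $\xi_j=\kappa(g_j(p)-g_j(y))$ thus satisfies $|\xi_j|\le1/2$, and the weights stay positive.

The function $x\mapsto e^{-\eta\|x-y\|^2}$ is concave on the cube, because $2\eta\|x-y\|^2\le1$ there. Its tangent inequality at $p$ gives
$$e^{\eta(\|p-y\|^2-\|f_j-y\|^2)}\le1+2\eta\langle p-y,\,p-f_j\rangle.$$
By optimality, $-2\eta\sum_jw_j(p-f_j)$ is a subgradient of $G$ at $p$. The increase in $\sum_jw_j$ is therefore at most
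$$2\eta\sum_jw_j\langle p-y,\,p-f_j\rangle\le G(y)-G(p).$$
The increase in $\sum_jv_j$ is exactly $G(p)-G(y)$. So the total weight never exceeds its initial value $2N$. The bound $w_j\le2N$ is the regret inequality.

For the second inequality, $|\xi_j|\le1/2$ gives
$$\ln(1+\xi_j)\ge\xi_j-\xi_j^2\ge\xi_j-\tfrac12|\xi_j|\ge\tfrac\kappa2\big(g_j(p)-3g_j(y)\big).$$
Summing over the rounds and using $v_j\le2N$, we obtain
$$\sum_{t\le T}g_j(\hat d_t)\le3\sum_{t\le T}g_j(d_t)+8\sqrt n\,\ln(2N),$$
where each $g_j$ is the function of its own round. The triangle inequality gives $(\|e_t\|-2a_j)_+\le g_j(\hat d_t)+g_j(d_t)$, and the stated bound follows.

If $\limsup_t\|e_{j,t}\|<a_j$, the right side of that bound stays bounded in $T$. The terms on the left are nonnegative, so they tend to zero. ∎
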